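# A Short Reduction from Small Cell Caching to Facility Location

Claude

*Autonomous unpublished manuscript*

***Abstract*—Poularakis, Iosifidis and Tassiulas showed that joint routing and caching of equal-sized files, at base stations with limited storage and bandwidth, reduces to unsplittable hard-capacitated metric facility location. Their proof uses two families of virtual clients, a shortest-path metric and an exchange argument. We give a shorter proof in which one family of dummy clients enforces both limits of a base station, and correctness follows by counting. The reduction preserves the optimal value up to a known additive constant, which may be much larger than the original one. All facilities have the same capacity, even when the base stations differ. With a known rule for splitting demands, the reduction also runs in polynomial time when the request counts are written in binary.**

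***Index Terms*—Caching and routing, facility location, polynomial-time reductions, small cell networks.**

## I. Introduction

A small cell base station (SBS) can relieve the macrocell base station (MBS) of a request only if it covers the user, stores the file and has bandwidth left. Deciding what to store and where to route, so that the fewest requests reach the MBS, is the *joint routing and caching problem for unsplittable requests* (JRC-UR). The main theorem of Poularakis, Iosifidis and Tassiulas [1, Theorem 1] reduces it in polynomial time to the *unsplittable hard-capacitated metric facility location problem* (UHCMFL).

### A. Motivation

The reduction in [1] has one facility for each pair of an SBS and a file. The difficulty is that storage and bandwidth limit all the facilities of an SBS jointly, whereas UHCMFL limits each facility separately.

In [1], every facility is free to open, and each limit has its own gadget. Large virtual clients block the facilities of uncached files, and small virtual clients absorb surplus bandwidth. An exchange argument in a shortest-path metric then shows that neither kind of client is displaced in an optimal solution. We show that one gadget suffices and that no exchange argument is needed.

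### B. Methodology and Contributions

We let opening a facility mean caching a file, and we make opening expensive. Suppose that an SBS can store $S$ files and serve $B$ requests. Give each of its facilities a capacity $L>B$, and give the SBS

$$SL-B$$

dummy clients of unit demand. These clients do not fit in fewer than $S$ facilities, and the opening cost rules out more than $S$. The $S$ open facilities then have exactly $B$ units of room left for requests.

The contributions are as follows.

- *A shorter proof.* We prove Theorem 1 of [1] from the definitions, for arbitrary storage capacities, bandwidths and coverage sets. The metric has three nonzero values, and the analysis rests on one cost identity.
- *Uniform capacities.* All facilities have equal capacity. In [1, Section IV-C], this is obtained only for SBSs of equal bandwidth.
- *Binary inputs.* The instance in [1] has a client for every request, so its size is polynomial in the number of requests rather than in its logarithm. A splitting rule of Jones and Carlsson [2] removes this dependence from our construction.

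Section II defines the caching problem, and Section III proves the theorem. Section IV discusses the approximation ratios of [1]. Section V reviews earlier work, and Section VI concludes.

## II. System Model and Problem Formulation

### A. System Model

We use the model of [1]. There is an MBS, denoted $M$, together with a set $\mathcal N$ of $N$ SBSs, a set $\mathcal K$ of $K$ user classes and a set $\mathcal I$ of $I\ge1$ files, each of size $s$. SBS $n$ has storage capacity $S_n$ and bandwidth $B_n$. Class $k$ is covered by the SBSs in $\mathcal N_k\subseteq\mathcal N$ and issues an integer number $\lambda_{ki}\ge0$ of requests for file $i$. The total number of requests is $\Lambda=\sum_{k,i}\lambda_{ki}$.

### B. Problem Formulation

A *policy* consists of variables $x_{ni}\in\{0,1\}$, indicating whether SBS $n$ caches file $i$, and integers $y^k_{ni}\ge0$, counting the requests of class $k$ for file $i$ that go to $n\in\mathcal N\cup\{M\}$. It is *feasible* if

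$$\sum_i s\,x_{ni}\le S_n\qquad\forall n\in\mathcal N,\tag{1}$$

$$\sum_{k,i}s\,y^k_{ni}\le B_n\qquad\forall n\in\mathcal N,\tag{2}$$

$$y^k_{ni}>0\ \Longrightarrow\ x_{ni}=1\text{ and }n\in\mathcal N_k\qquad\forall n\in\mathcal N,\ k,\ i,\tag{3}$$

$$\sum_{n\in\mathcal N\cup\{M\}}y^k_{ni}=\lambda_{ki}\qquad\forall k,\ i.\tag{4}$$

Its *value* is $\sum_{k,i}y^k_{Mi}$. JRC-UR asks for a feasible policy of minimum value, which we denote by $\mathrm{OPT}$. The *trivial policy* caches nothing and sends every request to the MBS. It is feasible and has value $\Lambda$.

Replacing $S_n$ by $\min\{\lfloor S_n/s\rfloor,I\}$, $B_n$ by $\min\{\lfloor B_n/s\rfloor,\Lambda\}$ and $s$ by $1$ does not change the feasible policies. An SBS that can store no file serves no request and can be deleted. In Section III we therefore assume that $s=1$ and that $S_n,B_n$ are integers with

$$1\le S_n\le I,\qquad 0\le B_n\le\Lambda .$$

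## III. Reduction to Facility Location

*Definition 1 (UHCMFL [1], [3]):* An instance consists of facilities and clients in a metric space with distances $c(\cdot,\cdot)$. Facility $a$ has an opening cost $f_a$ and a capacity $C_a$, and client $b$ has a demand $d_b$. A feasible solution opens a set $\mathcal A^*$ of facilities and assigns each client $b$ to a single facility $\pi(b)\in\mathcal A^*$, so that no facility receives more demand than its capacity. The objective is to minimize the cost

$$Q=\sum_{a\in\mathcal A^*}f_a+\sum_b d_b\,c(b,\pi(b)).$$

*Theorem 1:* JRC-UR is polynomial-time reducible to UHCMFL. More precisely, from a JRC-UR instance with numbers written in binary, one can compute in polynomial time an integer $Q_0$ and a UHCMFL instance with equal facility capacities such that:

1. the minimum cost of the UHCMFL instance is $Q_0+\mathrm{OPT}$;
2. any feasible solution of cost $Q$ can be converted in polynomial time into a feasible policy of value at most $Q-Q_0$.

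In particular, optimal solutions are converted into optimal policies.

Subsections A and B prove the theorem with running time polynomial in $N,K,I$ and $\Lambda$, which is what the construction of [1] provides. Subsection C replaces $\Lambda$ by $\log\Lambda$.

### A. The Reduction

Set

$$L=\Lambda+1,\qquad \sigma=\sum_n S_n,\qquad H=L(\sigma+1).$$

The instance $F$ is defined as follows.

**Facilities.** For each SBS $n$ and file $i$, there is a facility $a_{ni}$ with opening cost $L$. There is also a facility $a_M$ with opening cost $0$. Every facility has capacity $L$.

**Clients.** For each $k$ and $i$, there are $\lambda_{ki}$ *request clients* of type $(k,i)$. Each SBS $n$ has $S_nL-B_n$ *dummy clients*. Every client has demand $1$.

**Distances.** The distance between two distinct points is

- $H$ between a request client of type $(k,i)$ and $a_{ni}$, if $n\in\mathcal N_k$;
- $H$ between a dummy client of SBS $n$ and $a_{ni}$, for every $i$;
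- $H+1$ between a request client and $a_M$;
- $2H$ in all other cases.

These values lie in $[H,2H]$, so the triangle inequality holds.

Let $D$ be the total demand, and put $Q_0=HD+L\sigma$. Suppose that a solution opens $t$ of the facilities $a_{ni}$, assigns $m$ request clients to $a_M$, and assigns $u$ clients by the last of the four rules. Its cost $Q$ satisfies

$$Q-Q_0=L(t-\sigma)+m+Hu.\tag{5}$$

### B. The Reduction Proof

*Lemma 1:* If there is a feasible policy of value $v$, then $F$ has a feasible solution of cost $Q_0+v$.

*Proof:* Add files to the caches until each SBS $n$ holds exactly $S_n$ files. Open $a_M$ and the facilities $a_{ni}$ with $x_{ni}=1$, and assign the request clients as the policy routes them. This exceeds no capacity, since $\Lambda<L$. The open facilities of SBS $n$ have total capacity $S_nL$, of which at most $B_n$ is used. The $S_nL-B_n$ dummy clients of $n$ therefore fit in the remaining room. Now (5) applies with $t=\sigma$, $m=v$ and $u=0$. ∎

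*Lemma 2:* A feasible solution of $F$ with cost $Q<Q_0+L$ yields a feasible policy of value $Q-Q_0$.

*Proof:* If $u\ge1$, then (5) gives $Q-Q_0\ge H-L\sigma=L$, contrary to the assumption. Hence $u=0$, and the dummy clients of each SBS are assigned to its own facilities.

SBS $n$ has $S_nL-B_n>(S_n-1)L$ dummy clients, so at least $S_n$ of its facilities are open. If some SBS had more, then $t\ge\sigma+1$, and (5) would again give $Q-Q_0\ge L$. Thus exactly $S_n$ facilities of SBS $n$ are open. They have room for at most

$$S_nL-(S_nL-B_n)=B_n$$

request clients.

Cache file $i$ at SBS $n$ exactly when $a_{ni}$ is open, and route each request to the base station whose facility serves it. We have just verified (1) and (2). Condition (3) holds because $u=0$, and (4) holds because every client is assigned. The value of the policy is $m$, which equals $Q-Q_0$ by (5). ∎

*Proof of Theorem 1:* Given a feasible solution of cost $Q$, output the policy of Lemma 2 if $Q<Q_0+L$. Otherwise output the trivial policy, whose value is $\Lambda<L\le Q-Q_0$. This proves statement 2 and shows that the minimum cost is at least $Q_0+\mathrm{OPT}$. Lemma 1 gives the reverse inequality.

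The instance has $NI+1$ facilities and at most $\Lambda+NIL$ clients. Both the construction and the conversion therefore take time polynomial in $N,K,I$ and $\Lambda$. The next subsection completes the proof for binary inputs.

### C. The Case of Binary Request Counts

We merge identical clients using the following rule of Jones and Carlsson [2], whose proof we include.

*Lemma 3:* Let $d,p\ge1$ be integers. Starting from $r_0=d$, cut off a piece of size $\lceil r_{j-1}/p\rceil$, leaving $r_j$, until nothing remains. There are at most $1+p\ln d$ pieces. For any nonnegative integers $z_1,\dots,z_p$ with sum $d$, the pieces can be divided into $p$ sets with sums $z_1,\dots,z_p$.

*Proof:* We have $r_j\le d(1-1/p)^j\le de^{-j/p}$, so the process has stopped once $j>p\ln d$. For the second claim, distribute the pieces in order. Before piece $j$, the amounts still missing from the $p$ sets are nonnegative integers with sum $r_{j-1}$. One of them is at least $\lceil r_{j-1}/p\rceil$, and we add the piece to that set. ∎

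A *group* consists of the request clients of one type or the dummy clients of one SBS. Apply Lemma 3 to the size of each nonempty group, with $p=NI+1$. Replace the group by one client per piece, with demand equal to the size of the piece, and keep the same distance rules.

Feasibility, cost and the policy of Lemma 2 depend only on which facilities are open and how much demand each group sends to each facility. By Lemma 3, the merged clients can realize exactly the same amounts as the unit clients. Statements 1 and 2 therefore hold for the merged instance, with the same $Q_0$.

The merged instance can be built directly from the group sizes. It has at most $(KI+N)(1+p\ln(IL))$ clients, and all its numbers have polynomial bit length. This completes the proof of Theorem 1. ∎

## IV. Approximation Ratios

Theorems 2 and 3 of [1] use the original reduction to derive ratios for JRC-UR from an $(\alpha,\beta)$-algorithm for UHCMFL. Such an algorithm has cost at most $\alpha$ times the optimum and may exceed capacities by a factor $\beta$. That derivation depends on the additive constant of the reduction, so it does not carry over to our $Q_0$. For $\alpha\ge1+2/I$, however, the stated ratios hold without any reduction.

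In this section $S_n$, $B_n$ and $s$ have their original values. Put $P=\sum_nB_n/s$ and $P_0=\sum_n\lfloor B_n/s\rfloor$. The ratio in [1, Theorem 2] is

$$\rho=\alpha+(\alpha-1)\frac{D'(0.5+c)}{\Lambda-P},$$

where $c>0$ is a constant and

$$D'=\Lambda+\sum_n\Big[\big(I-\lfloor S_n/s\rfloor\big)B_n/s+\big(\lfloor S_n/s\rfloor-1\big)\lfloor B_n/s\rfloor\Big]$$

is the total demand of the instance in [1]. We assume $1\le\lfloor S_n/s\rfloor\le I$ and $\Lambda>P$, so that the client counts in that instance are nonnegative and the denominator is positive.

*Proposition 1:* Under these assumptions, if $\alpha\ge1+2/I$, then every feasible policy has value at most $\rho\cdot\mathrm{OPT}$.

*Proof:* By (2), $\mathrm{OPT}\ge\Lambda-P_0\ge\Lambda-P$. Also, $D'\ge\Lambda+(I-1)P_0\ge IP_0$. Hence

$$\rho\cdot\mathrm{OPT}\ \ge\ \mathrm{OPT}+\tfrac12(\alpha-1)D'\ \ge\ \mathrm{OPT}+P_0\ \ge\ \Lambda,$$

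and no feasible policy has value above $\Lambda$. ∎

The ratio in [1, Theorem 3] is $\rho$ times a factor that is at least $1$ whenever its denominator is positive. Proposition 1 then gives that ratio too, with no violation of bandwidth.

Every numerical value of $\alpha$ in [1, Table II] is at least $5$, so the condition on $\alpha$ holds for all of them. Moreover, metric uncapacitated facility location has no polynomial-time approximation with a constant factor below $1.463$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$ [4]. It is a special case of UHCMFL. Barring that inclusion, the condition thus holds for every polynomial-time constant-factor algorithm once $I\ge5$. We make no claim about those two theorems when $\alpha<1+2/I$.

## V. Related Work

The closest work is [1], to which the reducibility theorem is due. We retain its choice of facilities and request clients. We also borrow from it the ideas of occupying spare capacity with artificial demand and of adding a constant to the serving costs to obtain a metric. The monograph of Paschos, Iosifidis and Caire [5] also presents the reduction, with the same facilities and zero opening costs. The new step here is to combine a positive opening cost with the dummy count $S_nL-B_n$, which fixes both the number of cached files and the bandwidth left for requests.

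Viewing a stored copy of a file as an open facility is familiar from data placement; see Baev, Rajaraman and Swamy [6]. Large penalties, and the fact that distances in $[H,2H]$ always form a metric, are standard devices. Lemma 3 and its use to pass from splittable to unsplittable demands are due to Jones and Carlsson [2]; see also Jones, Yu and Carlsson [7].

The mere existence of a reduction between the decision versions also follows from general theory, since JRC-UR is in NP and UHCMFL contains the NP-complete Partition problem [8]. That route relies on the Cook–Levin theorem and a chain of further reductions, and it does not match facilities with cached files. The proof in Section III uses none of these results.

## VI. Conclusion

One family of dummy clients, together with an opening cost, expresses both the storage and the bandwidth limit of an SBS. This gives a counting proof that JRC-UR reduces to UHCMFL with uniform capacities, preserving the optimum up to a known additive constant. Merging identical clients makes the reduction polynomial in the binary length of the input.

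## References

[1] K. Poularakis, G. Iosifidis, and L. Tassiulas, "Approximation algorithms for mobile data caching in small cell networks," *IEEE Trans. Commun.*, vol. 62, no. 10, pp. 3665–3677, 2014.

[2] B. Jones and J. G. Carlsson, "Minimum size generating partitions and their application to demand fulfillment optimization problems," arXiv:1909.09363, 2019.

[3] M. Bateni and M. Hajiaghayi, "Assignment problem in content distribution networks: Unsplittable hard-capacitated facility location," *ACM Trans. Algorithms*, vol. 8, no. 3, art. 20, 2012.

[4] S. Guha and S. Khuller, "Greedy strikes back: Improved facility location algorithms," *J. Algorithms*, vol. 31, no. 1, pp. 228–248, 1999.

[5] G. Paschos, G. Iosifidis, and G. Caire, "Cache optimization models and algorithms," *Found. Trends Commun. Inf. Theory*, vol. 16, no. 3–4, pp. 156–345, 2020.

[6] I. Baev, R. Rajaraman, and C. Swamy, "Approximation algorithms for data placement problems," *SIAM J. Comput.*, vol. 38, no. 4, pp. 1411–1429, 2008.

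[7] B. Jones, J. Yu, and J. G. Carlsson, "A lossless a priori splitting rule for split-delivery routing problems," arXiv:2505.09618, 2025.

[8] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. New York, NY, USA: Plenum, 1972, pp. 85–103.
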